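# Algorithmic Insurance for an Unknown Classifier

Claude

*Autonomous unpublished manuscript*

**Problem definition:** The liability contract of Bertsimas and Orfanoudaki (2021) requires a classifier to run at the threshold that minimizes conditional value-at-risk (CVaR). Computing that threshold requires the classifier's calibration curve. We ask how well an insurer can control tail risk when only the insured firm knows the curve.

**Methodology/results:** We rank contracts by the worst-case ratio, over all classifiers, of induced CVaR to minimal CVaR. Every fixed mandate has an infinite ratio. Among all premium schedules and menus indexed to thresholds, a flat rebate per flagged case is exactly optimal, for every cost structure. With one deployment site, the optimal ratio is the maximal diversification ratio of the two error costs and is at most 2. With $n$ sites, an explicit rebate achieves $1+\sqrt{2n}$, and this bound is tight up to a term that vanishes as $n$ grows. Randomized flagging lowers the single-site bound to exactly $3/2$ but cannot remove the square-root growth. With the original mammography costs, a rebate keeps tail risk within 7.2% of the optimum in screening and 9.8% in diagnosis, for every classifier.

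**Managerial implications:** The uninsured cost of false positives lets an insurer steer a classifier without inspecting it. This works best when error costs peak in the same scenarios, and worst when they diversify one another.

## 1. Introduction

A false-positive screening mammogram leads to about \$1,200 of follow-up care. Under the contract of Bertsimas and Orfanoudaki (2021), henceforth BO, that bill stays with the insured firm. The insurer pays liability claims and, in return, dictates the classification threshold.

The right threshold depends on how the probability of disease varies with the classifier's score. BO obtain this curve from a one-parameter family, and their validation study shows how much the choice matters. The median tail-risk penalty of their trigonometric family is 2% and 11% on two clinical datasets that suit it. Over all their clinical fits, including those outside its intended range, the median is 53% and the maximum is 9,801%.

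BO suggest indexing the premium to the threshold, so that a strict mandate does not harm partially aligned firms. We ask a different question about such schedules: *can a price on the threshold replace the insurer's knowledge of the classifier?*

One might expect not, since a fully insured firm bears no cost for a missed case. However, once the number of flagged cases is fixed, each additional false positive displaces a true positive. A firm that pays for false positives and is rewarded for flagging therefore behaves as if it also paid for false negatives. We determine how far this observation can be taken.

### 1.1. Organization and Summary of Contributions

- We solve the contract design problem. No nonlinear schedule or menu, even one that links several sites, has a better guarantee than the best flat rebate (Theorem 1).
- We characterize the optimal rebate for one site, and for many sites with scenario-independent false positive costs (Propositions 1 and 2).
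- We show that the worst-case cost of not knowing the classifiers at $n\ge2$ sites is a factor between $1+\sqrt{2n-3}$ and $1+\sqrt{2n}$ (Theorem 2).
- We prove that randomized contracts improve this worst case by only a constant factor (Theorem 3).

Section 2 presents the setting, and Sections 3–5 give the results. Section 6 returns to mammography, and Section 7 discusses implications and limitations. All proofs are in the Electronic Companion.

## 2. Problem Setting

We first place the question in the literature and then describe the market and the available contracts.

### 2.1. Literature Review

Our loss model and benchmark come from BO, who leave information asymmetry to future work. Bonesini et al. (2026) study AI insurance as a Stackelberg game in which the insurer can verify the risk profile. Liu (2026) asks how much evidence about correlated losses can be financed from premium savings. Adida and Dai (2024) examine how payments affect physicians' diagnostic effort and testing. Our insurer, in contrast, faces an entire unknown calibration curve and has no prior over it.

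The choice between a price and a mandate goes back to Weitzman (1974). Simple contracts are known to be worst-case optimal in models of delegation (Frankel 2014) and moral hazard (Carroll 2015), and to give prior-free guarantees in procurement (Bergemann et al. 2025). Theorem 1 belongs to this tradition. Its objective is a nonlinear function of error rates on which the contract cannot be written.

The closest mathematics concerns truthful scheduling, with our scenarios in the role of machines. For two machines, the optimal ratio is 2 (Nisan and Ronen 2001), or $3/2$ when tasks are divisible (Christodoulou et al. 2010). On a star with $n$ tasks, Christodoulou et al. (2021) show that local mechanisms lose a factor of at least $\sqrt n$, while a nonlocal mechanism achieves 2. In those models each machine is a strategic agent. Here a single firm holds all the information, and linking sites gives no advantage.

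We borrow several techniques. Our complete-graph example is a graph-balancing instance of the kind used in scheduling. Our randomized rule is the SQUARE rule of Christodoulou et al. (2010), whose padding argument we also adapt. We further use ellipsoidal approximation in the spirit of John (1948), the proportional fairness inequality (Kelly 1997), and cyclic monotonicity (Rochet 1987).

### 2.2. Market Structure

A firm deploys classifiers at $n$ sites, such as hospitals or patient groups. The case $n=1$ is BO's model. Scores are ranks, uniform on $[0,1]$, and a case with score $u$ at site $i$ is positive with probability $P_i(u)$.

Following BO, we call $P_i$ *admissible* if it is continuous and strictly increasing from 0 to 1. Let $\alpha_i=1-\int_0^1P_i$ be the share of negative cases. At threshold $\tau_i$, the false positive and false negative rates are

$$x_i(\tau_i)=\int_{\tau_i}^1(1-P_i),\qquad y_i(\tau_i)=\int_0^{\tau_i}P_i,\qquad\text{so that}\quad x_i-y_i=\alpha_i-\tau_i. \tag{1}$$

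There are $J$ equally likely scenarios, with costs $K_{ji},L_{ji}>0$ per unit of $x_i$ and $y_i$. For $\beta\in[0,1)$, let $\mathcal Q_\beta$ be the set of probability vectors with $q_j\le 1/((1-\beta)J)$. Write $K_{qi}=\sum_jq_jK_{ji}$ and $L_{qi}=\sum_jq_jL_{ji}$. The CVaR of the total loss is (Rockafellar and Uryasev 2002)

$$R(x,y)=\max_{q\in\mathcal Q_\beta}\sum_{i=1}^n\,(K_{qi}x_i+L_{qi}y_i). \tag{2}$$

Let $R^*(P)>0$ be its minimum over thresholds, which is what a fully informed mandate achieves. We denote the stand-alone CVaRs of the costs by $\hat K_i=\max_qK_{qi}$ and $\hat L_i=\max_qL_{qi}$.

### 2.3. Contract Scope and Assumptions

We work in BO's full-coverage limit, where the firm retains only the work-up cost of false positives. The firm minimizes $\sum_ic_ix_i$ plus its premium, where $c_i>0$ includes any capital charge on that cost.

The firm knows $P=(P_1,\dots,P_n)$. The insurer knows all costs and can verify thresholds. About $P$, it knows only that each map is admissible and that $\alpha$ lies in a nonempty open set $\mathcal A\subseteq(0,1)^n$, which may be arbitrarily small. We call such profiles *feasible*.

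**Definition 1 (Contract and Guarantee).** A *contract* assigns thresholds $\tau(P)$ and a premium $\pi(P)$ to each feasible profile so that, for all feasible $P$ and $P'$,

$$\sum_ic_ix_i^P(\tau_i(P))+\pi(P)\le\sum_ic_ix_i^P(\tau_i(P'))+\pi(P'). \tag{3}$$

Its *guarantee* is the supremum over feasible $P$ of the CVaR at $\tau(P)$ divided by $R^*(P)$.

This definition covers mandates, ranges of permitted thresholds, nonlinear schedules, and menus, under any tie-breaking rule. The guarantee is one plus the worst-case value of BO's risk penalty.

## 3. Optimal Contract Design for an Unknown Classifier

We first analyze flat rebates and then show that no other contract improves on them.

### 3.1. Flat Rebates

For $\theta\in(0,\infty)^n$, the *flat rebate* $\theta$ is the premium schedule

$$\Pi(\tau)=\Pi_0-\sum_i\frac{c_i}{1+\theta_i}\,(1-\tau_i).$$

Each flagged case earns back a fixed fraction of the cost of a work-up, whether or not the case proves positive. Define, over nonnegative vectors,

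$$\Gamma(\theta)=\max\bigl\{R(x',y'):\ R(x,y)\le1,\ \ \theta_ix_i'+y_i'\le\theta_ix_i+y_i\ \text{ for all } i\bigr\}. \tag{4}$$

**Lemma 1 (Response to a Rebate).** *Under the flat rebate $\theta$, the firm minimizes $\theta_ix_i+y_i$ at every site, by choosing $P_i(\tau_i)=\theta_i/(1+\theta_i)$. The supremum over all admissible profiles of the resulting CVaR divided by $R^*(P)$ equals $\Gamma(\theta)$.*

A rebate thus enforces any chosen probability cutoff without knowledge of the score at which it occurs. Some loss remains because the CVaR-optimal cutoff depends on which scenarios are in the tail, and that depends on the classifier.

### 3.2. Optimality among All Contracts

A nonlinear schedule might seem able to infer the tail scenarios from the firm's choices and adjust the cutoff accordingly. In the worst case it cannot.

**Theorem 1 (Optimality of Flat Rebates).** *For any costs, any $\beta$, and any $\mathcal A$, the smallest guarantee of a contract is*

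$$\Gamma^*=\min_\theta\Gamma(\theta),$$

*and a flat rebate attains it. Every fixed mandate and every finite menu has an infinite guarantee.*

The value $\Gamma^*$ does not depend on $\mathcal A$, so measuring prevalence to any positive tolerance does not improve it. The proof shows that a schedule with a finite guarantee must have a tangent plane, and that this plane is a flat rebate whose guarantee is at least as good.

**Proposition 1 (Optimal Rebate for One Site).** *If $n=1$, then $\theta=\hat K/\hat L$ is optimal, and*

$$\Gamma^*=\max_{x,y\ge0,\ x+y=1}\frac{x\,\mathrm{CVaR}_\beta(K)+y\,\mathrm{CVaR}_\beta(L)}{\mathrm{CVaR}_\beta(xK+yL)}\le\min\Bigl\{2,\ \frac{\hat K}{\min_jK_j}\Bigr\}.$$

*Moreover, $\Gamma^*=1$ if and only if a single $q\in\mathcal Q_\beta$ attains both $\hat K$ and $\hat L$.*

The maximand is the CVaR version of the diversification ratio of Choueifaty and Coignard (2008). An informed insurer weights both costs by the tail of the total loss. An uninformed insurer should weight each cost by its own tail. When those two tails coincide, knowledge of the classifier has no value for setting the threshold.

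## 4. The Cost of Not Knowing the Classifier across Sites

Applying Proposition 1 separately at each site can give a guarantee that grows linearly in $n$ (Section EC.2.4). A better rebate takes account of the portfolio. Let $q^\circ$ maximize the concave function $\sum_i\ln(K_{qi}L_{qi})$ over $\mathcal Q_\beta$, and set

$$\theta_i^\circ=\sqrt{\frac{\hat K_i\,K_{q^\circ i}}{\hat L_i\,L_{q^\circ i}}},\qquad \theta_i^{\mathrm{EL}}=\frac{\sum_jK_{ji}}{\sum_jL_{ji}}. \tag{5}$$

Let $\Gamma_{\max}(n,\beta)$ be the supremum of $\Gamma^*$ over all $J$ and all costs. Let $J_0$ be the largest integer with $J_0\le1/(1-\beta)$ and $J_0(J_0-1)/2\le n$.

**Theorem 2 (Square-Root Law).**

1. *For all costs, $\Gamma(\theta^\circ)\le1+\sqrt{2n}$ and $\Gamma(\theta^{\mathrm{EL}})\le1/(1-\beta)$.*
2. *If $n\ge2$ and $\beta\ge1-1/n$, then $\Gamma_{\max}(n,\beta)\ge1+\sqrt{2n-3}$.*
3. *For all $n$ and $\beta$, $\Gamma_{\max}(n,\beta)\ge J_0$.*

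Parts 1 and 2 give $\Gamma_{\max}=1+\sqrt{2n}-O(n^{-1/2})$ at high confidence levels. Parts 1 and 3 place $\Gamma_{\max}$ within $3/2$ of $\min\{1+\sqrt{2n},\,1/(1-\beta)\}$ for every $n$ and $\beta$. They also give exact values: $\Gamma_{\max}(1,\beta)=2$ for $\beta\ge1/2$, and $\Gamma_{\max}(n,0.95)=20$ for $n\ge190$.

When false positives cost the same in every scenario, we can identify the optimal rebate and the source of the loss. Let

$$D=\max_{y\ge0,\ y\ne0}\frac{\sum_i\hat L_iy_i}{R(0,y)}$$

be the maximal diversification ratio of missed-case liability across sites.

**Proposition 2 (Scenario-Independent False Positive Costs).** *If $K_{ji}=k_i$ for all $j$ and $i$, then $\theta_i=\Gamma^*k_i/\hat L_i$ is optimal, and*

$$\sqrt D\le\Gamma^*\le\tfrac12+\sqrt{D+\tfrac14}.$$

The insurer should therefore discount every site's stand-alone tail cost by a common factor. That factor is the guarantee itself.

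## 5. Framework Extensions: Randomized Flagging

A programmable system can also flag cases at random. A *soft contract* assigns to each feasible profile a premium and measurable rules $z_i:[0,1]\to[0,1]$, where $z_i(u)$ is the probability of flagging score $u$. The error rates become

$$x_i=\int_0^1 z_i(1-P_i),\qquad y_i=\int_0^1(1-z_i)P_i.$$

The incentive constraint (3) and the guarantee are defined as before.

**Theorem 3 (Value of Randomization).**

1. *For all costs, some soft contract has guarantee at most $1+\tfrac12\sqrt{2n}$.*
2. *If $J_0\ge2$ and the $c_i$ are equal, there are costs for which every soft contract has guarantee at least $0.39\,(J_0-1)$.*
3. *If $n=1$ and $\beta\ge1/2$, the supremum over costs of the best soft guarantee is exactly $3/2$.*

At high confidence levels, $J_0=\sqrt{2n}+O(1)$. Randomization then halves the worst-case penalty, but no menu of flagging rules changes its order of growth.

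## 6. Case Study

In BO's mammography study, the cost of a false positive is a work-up plus a small liability term. Their scenario tiers bound this cost in every draw, so Proposition 1 applies directly.

| | Screening | Diagnostic |
|---|---|---|
| Work-up cost | \$1,191 | \$2,516 |
| Claim probability × base claim | \$15 | \$25 |
| Range of scenario multipliers | 0.3–6 | 0.2–10 |
| Cost per false positive | \$1,195.50–\$1,281 | \$2,521–\$2,766 |
| **Bound on the rebate's risk penalty** | **7.2%** | **9.8%** |

These bounds hold for every classifier, prevalence, and confidence level. For comparison, BO report median misspecification penalties of 53% for the trigonometric family and 16% for the binormal family, over their clinical fits with diagnostic costs. The rebate avoids that source of error by relying on the firm's knowledge of its own curve.

## 7. Discussion

### 7.1. Managerial Implications

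A rebate divides the work according to who holds the information. The insurer models liability, and the firm locates the corresponding score. The rebate rate needs no revision when the model drifts or is retrained.

Diversification has a cost in this arrangement. It lowers the capital needed for a portfolio, but it also makes each site's best cutoff depend on classifiers elsewhere.

### 7.2. Limitations and Future Research Directions

We design the slope of the premium, not its level $\Pi_0$. Breaking even still requires information about model quality. We also exclude binding coverage limits and payments based on observed errors.

The firm must know its curve, and the insurer must know $c_i$. The latter requirement is demanding when $\theta_i$ is small. In mammography, the rebate returns about 98–99% of the firm's cost of a work-up, so a small error in that cost moves the cutoff substantially.

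The lower bound in Theorem 1 uses highly accurate classifiers and some uncertainty about prevalence. Nonlinear schedules may do better if either is ruled out. Finally, we do not determine the leading constant for soft contracts, which Theorem 3 places between $0.39$ and $1/2$.

### 7.3. Conclusions

An insurer can govern a threshold without knowing the classifier behind it. The best threshold-indexed contract pays a flat amount per flagged case, and its worst-case performance can be computed from the cost scenarios alone.

---

# Electronic Companion

Section EC.1 collects the supporting results, and Section EC.2 proves the statements of the main text.

## EC.1. Supplementary Structural Results

On nonnegative vectors, $R$ is monotone, convex, and positively homogeneous. It is also bounded above and below by positive multiples of $\sum_i(x_i+y_i)$.

For $I\subseteq\{1,\dots,n\}$, let $T_I(x,y)$ have components $(x_i+y_i/\theta_i,\,0)$ for $i\in I$ and $(0,\,\theta_ix_i+y_i)$ for $i\notin I$. For fixed $(x,y)$, the feasible points $(x',y')$ in (4) form a product of triangles. Convexity and monotonicity give

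$$\Gamma(\theta)=\max_I\ \max_{R(x,y)\le1}R(T_I(x,y)). \tag{EC.1}$$

Hence $\Gamma$ is continuous. Testing coordinate vectors gives $\Gamma(\theta)\ge\max\{\theta_i\hat L_i/\hat K_i,\ \hat K_i/(\theta_i\hat L_i)\}$ for every $i$, so $\Gamma$ attains its minimum on $(0,\infty)^n$.

**Lemma EC.1 (Exchanging Error Types).** *Let $\sigma(x,y)$ have components $(y_i/\theta_i^\circ,\ \theta_i^\circ x_i)$. Then $R(\sigma(x,y))\le\sqrt{2n}\,R(x,y)$.*

*Proof.* Define

$$\|(x,y)\|^2=\sum_i\bigl(\hat K_iK_{q^\circ i}\,x_i^2+\hat L_iL_{q^\circ i}\,y_i^2\bigr).$$

By (5), $\sigma$ preserves this norm. Each of $\hat K_ix_i$ and $\hat L_iy_i$ is at most $R(x,y)$, so

$$\|(x,y)\|^2\le R(x,y)\sum_i(K_{q^\circ i}x_i+L_{q^\circ i}y_i)\le R(x,y)^2.$$

For every $q\in\mathcal Q_\beta$,

$$\sum_i\Bigl(\frac{K_{qi}^2}{\hat K_iK_{q^\circ i}}+\frac{L_{qi}^2}{\hat L_iL_{q^\circ i}}\Bigr)\le\sum_i\Bigl(\frac{K_{qi}}{K_{q^\circ i}}+\frac{L_{qi}}{L_{q^\circ i}}\Bigr)\le2n,$$

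where the last step is the first-order condition for $q^\circ$. The Cauchy–Schwarz inequality now gives $R\le\sqrt{2n}\,\|\cdot\|$. Therefore

$$R(\sigma(x,y))\le\sqrt{2n}\,\|\sigma(x,y)\|=\sqrt{2n}\,\|(x,y)\|\le\sqrt{2n}\,R(x,y).\qquad\square$$

**Complete-graph costs.** Several lower bounds use the following structure. Take $J=J_0\ge2$ scenarios and a small $\varepsilon>0$. Assign a site $vw$ to each pair of scenarios $v<w$, with

$$K_{j,vw}=\mathbf 1\{j=v\}+\varepsilon,\qquad L_{j,vw}=\mathbf 1\{j=w\}+\varepsilon.$$

We say that its false positives are *charged* to $v$ and its false negatives to $w$. Any remaining sites have all costs equal to $\varepsilon$. Since $(1-\beta)J\le1$, the set $\mathcal Q_\beta$ is the whole simplex, and $R$ is the largest scenario loss.

## EC.2. Proofs

### EC.2.1. Proof of Lemma 1

By (1), the firm's cost at site $i$, net of the rebate, is

$$\frac{c_i}{1+\theta_i}\bigl(\theta_ix_i+y_i-(1-\alpha_i)\bigr).$$

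The derivative of $\theta_ix_i+y_i$ is $(1+\theta_i)P_i(\tau_i)-\theta_i$, which is strictly increasing. This identifies the firm's choice. Its errors $(x',y')$ and the CVaR-optimal errors $(x,y)$ satisfy the site constraints in (4), so the ratio is at most $\Gamma(\theta)$.

Conversely, take maximizers in (4), and raise each $y_i'$ until its constraint is an equality. Add a small positive constant to every coordinate of both vectors. This preserves the equalities and changes $R(x',y')/R(x,y)$ arbitrarily little. Then scale both vectors down by a common factor, so that all coordinates are small.

Fix a site and drop its index. Put

$$p=\frac{\theta}{1+\theta},\quad x_0=\min\{x,x'\},\quad y_0=\min\{y,y'\},\quad \ell=|x-x'|+|y-y'|.$$

Since $y'-y=\theta(x-x')$, the two error pairs are, in some order,

$$(x_0+(1-p)\ell,\ y_0)\qquad\text{and}\qquad(x_0,\ y_0+p\ell).$$

Let $a=1/2$ and $b=a+\ell$. Because $x_0$ and $y_0$ are small and positive, there is a continuous nondecreasing map $P^0$ from 0 to 1 with

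$$P^0=p\text{ on }[a,b],\qquad \int_0^aP^0=y_0,\qquad\int_b^1(1-P^0)=x_0.$$

The thresholds $a$ and $b$ produce the two error pairs. Let $e\in\{a,b\}$ be the one that produces $(x',y')$, and choose an admissible $P^1$ with $P^1(e)=p$.

For $\eta\in(0,1)$, the map $(1-\eta)P^0+\eta P^1$ is admissible, and the firm chooses $e$. Do this at every site. As $\eta\to0$, the firm's errors tend to $(x',y')$, while the errors at the other endpoints tend to $(x,y)$. The supremum of the ratio is therefore at least $\Gamma(\theta)$. $\square$

### EC.2.2. Proof of Theorem 1

By Lemma 1, some flat rebate has guarantee at most $\Gamma^*$. Now consider any contract with a finite guarantee $G$. We construct $\theta$ with $\Gamma(\theta)\le G$.

*Step 1: The contract is a Lipschitz schedule.* Each $x_i^P$ is 1-Lipschitz, so (3) gives

$$|\pi(P)-\pi(P')|\le\sum_ic_i|\tau_i(P)-\tau_i(P')|.$$

Let $\mathcal T$ be the closure of the set of assigned threshold vectors. Then $\pi(P)=\Pi(\tau(P))$ for a Lipschitz function $\Pi$ on $\mathcal T$. By continuity, $\tau(P)$ minimizes $\sum_ic_ix_i^P+\Pi$ over $\mathcal T$.

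*Step 2: The set $\mathcal T$ contains $\mathcal A$.* Let $Q$ be any admissible profile, feasible or not. Extend each $Q_i$ by 0 to the left of $[0,1]$ and by 1 to the right. For real $s$, put

$$x_i^Q(s)=\int_s^\infty(1-Q_i),\qquad y_i^Q(s)=\int_{-\infty}^sQ_i.$$

For $t\in\mathcal A$ and small $h>0$, define

$$P_i^h(u)=(1-h^2)\,Q_i\bigl((u-t_i)/h\bigr)+h^2u.$$

This profile is admissible. Its negative shares are $t+O(h)$, so it is feasible. Uniformly over $s$ with $t_i+hs\in[0,1]$,

$$x_i^{P^h}(t_i+hs)=h\,x_i^Q(s)+O(h^2),\qquad y_i^{P^h}(t_i+hs)=h\,y_i^Q(s)+O(h^2). \tag{EC.2}$$

In particular, $R^*(P^h)\le hR^*(Q)+O(h^2)$. Since $G$ is finite, all errors at $\tau(P^h)$ are $O(h)$. By (1), the vectors $s^h=(\tau(P^h)-t)/h$ are bounded.

Thus $\tau(P^h)\to t$, and $\mathcal A\subseteq\mathcal T$. This rules out mandates and finite menus.

*Step 3: A tangent plane is a rebate.* By Rademacher's theorem, a Lipschitz function on an open set is differentiable almost everywhere. Fix $t\in\mathcal A$ at which $\Pi$ is differentiable, with gradient $g$. This choice does not depend on $Q$.

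Given $Q$, let $\bar s$ be a limit point of $s^h$ as $h\to0$. For any $s\in\mathbb R^n$, the point $t+hs$ lies in $\mathcal T$ when $h$ is small. Compare the firm's costs at $t+hs^h$ and $t+hs$, subtract $\Pi(t)$, divide by $h$, and pass to the limit. By (EC.2),

$$\sum_ic_ix_i^Q(\bar s_i)+g\cdot\bar s\le\sum_ic_ix_i^Q(s_i)+g\cdot s.$$

So $\bar s$ minimizes a differentiable function on $\mathbb R^n$, and

$$Q_i(\bar s_i)=p_i:=1-g_i/c_i\qquad\text{for all }i.$$

Applying the guarantee to $P^h$ and passing to the same limit gives

$$R\bigl(x^Q(\bar s),y^Q(\bar s)\bigr)\le G\,R^*(Q). \tag{EC.3}$$

It remains to check that $0<p_i<1$. If $p_i=0$, then $\bar s_i\le0$ and $x_i^Q(\bar s_i)\ge\alpha_i^Q$. If $p_i=1$, then $\bar s_i\ge1$ and $y_i^Q(\bar s_i)\ge1-\alpha_i^Q$. The construction of Step 2, centered at $(1/2,\dots,1/2)$, gives admissible profiles $Q$ with every $\alpha_i^Q$ near $1/2$ and $R^*(Q)$ arbitrarily small. For these profiles, either case contradicts (EC.3).

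Set $\theta_i=p_i/(1-p_i)$. For every admissible $Q$, the vector $\bar s$ is the firm's response to the flat rebate $\theta$. Lemma 1 and (EC.3) give $\Gamma(\theta)\le G$. $\square$

### EC.2.3. Proof of Proposition 1

By (EC.1),

$$\Gamma(\theta)=\max_{R(x,y)\le1}\ \max\{\hat K/\theta,\hat L\}\,(\theta x+y)\ \ge\max_{R(x,y)\le1}(\hat Kx+\hat Ly),$$

with equality at $\theta=\hat K/\hat L$. This proves the formula. Each of $\hat Kx$ and $\hat Ly$ is at most $R(x,y)$, so $\Gamma^*\le2$. Evaluating (2) at weights that attain $\hat L$ gives $R(x,y)\ge x\min_jK_j+\hat Ly$, which yields the other bound.

If one $q$ attains both $\hat K$ and $\hat L$, then $R(x,y)=\hat Kx+\hat Ly$ and $\Gamma^*=1$. Conversely, $\Gamma^*=1$ implies $R(1,1)=\hat K+\hat L$, and any maximizer in (2) at $(1,1)$ attains both. $\square$

### EC.2.4. Proof of Theorem 2

*Part 1.* For $\theta=\theta^\circ$, the constraints in (4) imply $(x',y')\le(x,y)+\sigma(x,y)$ coordinatewise. Subadditivity and Lemma EC.1 give $\Gamma(\theta^\circ)\le1+\sqrt{2n}$.

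For $\theta=\theta^{\mathrm{EL}}$, the constraints imply that the expected loss at $(x',y')$ is at most that at $(x,y)$. By (2), $R$ lies between the expected loss and $1/(1-\beta)$ times the expected loss. The second bound follows.

*Part 2.* Take a tournament on $\{1,\dots,n\}$, that is, an orientation of the complete graph, with out-degrees $d_i$. Use $J=n$ scenarios and the costs

$$K_{ji}=\mathbf 1\{i\to j\}+\varepsilon,\qquad L_{ji}=\mathbf 1\{i=j\}+\varepsilon.$$

Since $(1-\beta)J\le1$, $R$ is the largest scenario loss.

Fix a vertex $v$. Set $x_v=y_v=1$, set $y_i=1$ whenever $i\to v$, and set all other coordinates to zero. Apart from the $\varepsilon$ terms, scenario $j$ loses $y_j+\mathbf 1\{v\to j\}$. This equals 1, because exactly one of $j=v$, $j\to v$, and $v\to j$ holds. Hence $R(x,y)\le1+2n\varepsilon$.

Apply $T_I$ with $I=\{i:i\to v\}$ and evaluate the loss in scenario $v$. For every $\theta$,

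$$(1+2n\varepsilon)\,\Gamma(\theta)\ge1+\theta_v+\sum_{i\to v}\frac1{\theta_i}. \tag{EC.4}$$

Averaging over $v$ gives

$$(1+2n\varepsilon)\,\Gamma(\theta)\ge1+\frac1n\sum_i\Bigl(\theta_i+\frac{d_i}{\theta_i}\Bigr)\ge1+\frac2n\sum_i\sqrt{d_i}.$$

For odd $n$, let each vertex point to the next $(n-1)/2$ vertices cyclically. The right side is then $1+\sqrt{2n-2}$.

For even $n$, delete one vertex from the cyclic tournament on $n+1$ vertices. Half the out-degrees are $n/2$ and half are $n/2-1$. The right side is at least $1+\sqrt{2n-3}$, because

$$\bigl(\sqrt{n/2}+\sqrt{n/2-1}\bigr)^2=n-1+\sqrt{n(n-2)}\ge2n-3.$$

Letting $\varepsilon\to0$ proves part 2. For odd $n$, the stand-alone rebates in this example have $\theta_i=\hat K_i/\hat L_i=1$, and the right side of (EC.4) is $(n+3)/2$. This is the linear growth mentioned in Section 4.

*Part 3.* The claim is trivial if $J_0=1$. Otherwise, use the complete-graph costs and fix a scenario $v$. At each of the $J-1$ sites incident to $v$, place one unit of the error charged to the other endpoint. At one of these sites, also place one unit of the error charged to $v$. Every scenario then loses $1+J\varepsilon$.

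Choose $T_I$ to convert all these errors into the type charged to $v$. This gives

$$(1+J\varepsilon)\,\Gamma(\theta)\ge1+\sum_{w>v}\frac1{\theta_{vw}}+\sum_{w<v}\theta_{wv}.$$

Since $\theta+1/\theta\ge2$, the average of the right side over $v$ is at least $J$. Let $\varepsilon\to0$. $\square$

### EC.2.5. Proof of Proposition 2

Here $R(x,y)=k\cdot x+R(0,y)$. Let $y_{I^c}$ denote $y$ with its coordinates in $I$ set to zero, and define

$$a(\theta)=\max_i\frac{\theta_i\hat L_i}{k_i},\qquad b(\theta)=\max_I\max_{R(0,y)\le1}\Bigl\{\sum_{i\in I}\frac{k_iy_i}{\theta_i}+R(0,y_{I^c})\Bigr\}\ge1.$$

Testing coordinate vectors and vectors $(0,y)$ in (EC.1) gives $\Gamma\ge\max\{a,b\}$. In the other direction,

$$R(T_I(x,y))\le R(T_I(x,0))+R(T_I(0,y))\le\max\{1,a\}\,k\cdot x+b\,R(0,y).$$

Hence $\Gamma=\max\{a,b\}$.

For $\lambda>0$, put $\theta_i^\lambda=\lambda k_i/\hat L_i$. Then

$$a(\theta^\lambda)=\lambda,\qquad D/\lambda\le b(\theta^\lambda)\le1+D/\lambda.$$

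An optimal $\theta$ has $a(\theta)\le\Gamma^*$, so $\theta\le\theta^{\Gamma^*}$ coordinatewise. Because $b$ is nonincreasing, $b(\theta^{\Gamma^*})\le b(\theta)\le\Gamma^*$. Thus $\theta^{\Gamma^*}$ is optimal and $D/\Gamma^*\le\Gamma^*$. The upper bound follows by choosing $\lambda$ with $\lambda=1+D/\lambda$. $\square$

### EC.2.6. Proof of Theorem 3

*Part 1.* Given $\theta$, draw each $\theta_i'$ from the distribution function $o\mapsto o^2/(\theta_i^2+o^2)$ on $(0,\infty)$. Average the flagging rules and premiums that the flat rebates $\theta'$ induce. The firm's cost is linear in the rule and the premium, so the average satisfies (3). By Lemma 1,

$$z_i(u)=\frac{o^2}{\theta_i^2+o^2},\qquad\text{where } o=\frac{P_i(u)}{1-P_i(u)}. \tag{EC.5}$$

Since $2\theta_io\le\theta_i^2+o^2$,

$$z_i(1-P_i)\le\min\Bigl\{1-P_i,\ \frac{P_i}{2\theta_i}\Bigr\},\qquad(1-z_i)P_i\le\min\Bigl\{P_i,\ \frac{\theta_i(1-P_i)}2\Bigr\}.$$

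Let $\tau^*$ be CVaR-optimal, with errors $(x^*,y^*)$. Integrating separately below and above $\tau_i^*$ gives

$$x_i\le x_i^*+\frac{y_i^*}{2\theta_i},\qquad y_i\le y_i^*+\frac{\theta_ix_i^*}2.$$

Take $\theta=\theta^\circ$ and apply Lemma EC.1.

*Part 2.* Use the complete-graph costs with $\varepsilon J\le0.01$, and let $c_i=c$. Consider a soft contract with a finite guarantee $G$. We move the classifier around a closed path and use the fact that the firm's cost returns to its starting value.

Choose $t$ and $h>0$ with $t+[0,h]^n\subseteq\mathcal A$. For small $\eta>0$, let $\phi(u)=\min\{1,\max\{0,u/\eta\}\}$ and define

$$A_i(u)=(1-\eta)\,\phi(u-t_i-h)+\eta u,\qquad B_i(u)=(1-\eta)\,\phi(u-t_i)+\eta u.$$

These maps are admissible, $B_i\ge A_i$, and $\int(B_i-A_i)=h_\eta:=(1-\eta)h$.

For $p\in[0,1]^n$, let $P_i^p=(1-p_i)A_i+p_iB_i$. Up to $O(\eta)$ in $L^1$, uniformly in $p$, this map equals 0 below $t_i$, equals $p_i$ on $[t_i,t_i+h]$, and equals 1 above. All these profiles are feasible for small $\eta$.

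Let $z^p$ be the rule assigned to $P^p$, and put

$$\zeta_i(p)=h_\eta^{-1}\int z_i^p\,(B_i-A_i)\in[0,1].$$

Since $1-P_i^p\ge(1-p_i)(B_i-A_i)$ and $P_i^p\ge p_i(B_i-A_i)$, the resulting errors satisfy

$$x_i\ge h_\eta(1-p_i)\zeta_i,\qquad y_i\ge h_\eta\,p_i(1-\zeta_i). \tag{EC.6}$$

Let $U(p)$ be the firm's total cost. The incentive constraint reads

$$U(p')\le U(p)-c\,h_\eta\,\zeta(p)\cdot(p'-p).$$

Thus $U$ is Lipschitz. Along any segment, its derivative equals $-c\,h_\eta\,\zeta(p)\cdot\dot p$ at every interior point where it exists. The integral of $\zeta\cdot\dot p$ around any closed polygonal path is therefore zero.

Start at $p=0$ and run through stages $v=1,\dots,J$. In stage $v$, let $s$ rise from 0 to 1, with

$$p_{vw}=s\ \ (w>v),\qquad p_{wv}=1-s\ \ (w<v),$$

and all other coordinates fixed. Each graph coordinate rises once and later falls once, so the path is closed. During stage $v$, define

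$$H_v(s)=\sum_{w>v}\zeta_{vw}+\sum_{w<v}(1-\zeta_{wv})\in[0,J-1].$$

Then $\zeta\cdot\dot p=H_v(s)-(v-1)$, and hence

$$\sum_{v=1}^J\int_0^1H_v(s)\,ds=\frac{J(J-1)}2. \tag{EC.7}$$

By (EC.6), scenario $v$ loses at least $h_\eta(1-s)H_v(s)$ during stage $v$.

For comparison, use threshold $t_i+h$ at the sites $vw$ with $w>v$, and threshold $t_i$ at the sites $wv$ with $w<v$. Up to $O(\eta)$, each of these sites then has a single error rate $hs$, charged to $w$. Every other site has $p_i\in\{0,1\}$ and admits a threshold with errors $O(\eta)$. Thus $R^*(P^p)\le(1+\varepsilon J)hs+O(\eta)$, and

$$H_v(s)\le\min\Bigl\{J-1,\ G\,\frac{(1+\varepsilon J)hs+O(\eta)}{h_\eta(1-s)}\Bigr\}.$$

Insert this bound in (EC.7) and let $\eta\to0$. With $g=(1+\varepsilon J)G/(J-1)$, dominated convergence gives

$$\frac12\le\int_0^1\min\Bigl\{1,\frac{gs}{1-s}\Bigr\}\,ds=g\ln(1+1/g).$$

The right side increases in $g$ and is below $0.499$ at $g=0.395$. Therefore $G>0.395(J-1)/1.01>0.39(J-1)$.

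*Part 3, upper bound.* Use (EC.5) with $\theta=\hat K/\hat L$. Fix $q\in\mathcal Q_\beta$, and set $k=K_q/\hat K$, $l=L_q/\hat L$, and $r=\sqrt{k^2+l^2}$.

At score $u$, put $a=\hat K(1-P(u))$ and $b=\hat LP(u)$, so that $z=b^2/(a^2+b^2)$. The $q$-weighted loss at this score is

$$kaz+lb(1-z)=\frac{ab(kb+la)}{a^2+b^2}\le\min\Bigl\{\frac{k+r}2\,a,\ \frac{l+r}2\,b\Bigr\}.$$

The inequality holds because the quadratic forms $kb^2+lab$ and $la^2+kab$ have largest eigenvalues $(k+r)/2$ and $(l+r)/2$. Integrate the first bound above $\tau^*$ and the second below it:

$$K_qx+L_qy\le K_qx^*+L_qy^*+\frac{r-k}2\hat Kx^*+\frac{r-l}2\hat Ly^*\le\Bigl(1+r-\frac{k+l}2\Bigr)R^*(P).$$

The function $r-(k+l)/2$ is convex in $(k,l)$ and is at most $1/2$ at the four corners of $[0,1]^2$. The guarantee is therefore at most $3/2$.

*Part 3, lower bound.* The complete-graph costs with $J=2$ give $R(x,y)=\max\{x,y\}+\varepsilon(x+y)$. Fix $t\in\mathcal A$ and $\delta\in(0,1/2)$. On the intervals $[0,t)$, $[t,t+h)$, and $[t+h,1]$, let two step maps take the values

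$$P^1:\ \Bigl(\frac h{2t},\ \frac12-\delta,\ 1\Bigr),\qquad P^2:\ \Bigl(0,\ \frac12+\delta,\ 1-\frac h{2(1-t-h)}\Bigr).$$

For small $h$ both are nondecreasing, so we may replace them by feasible maps within $h^2$ in $L^1$. The thresholds $t$ and $t+h$, respectively, show that both satisfy

$$R^*\le(1+2\varepsilon)(1/2+\delta)h+O(h^2).$$

Let a soft contract with a finite guarantee $G$ assign the rules $z^1$ and $z^2$, with averages $\zeta^1$ and $\zeta^2$ on the middle interval. Their errors are $O(h)$, so both rules satisfy $\int_0^tz=O(h)$ and $\int_{t+h}^1(1-z)=O(h)$.

Adding the two incentive constraints gives $\int(z^2-z^1)(P^2-P^1)\ge0$. The outer intervals contribute $O(h^2)$, so $\zeta^2\ge\zeta^1-O(h)$ for fixed $\delta$.

The false negatives under $P^1$ and the false positives under $P^2$ therefore satisfy

$$y^1+x^2\ge h+(1/2-\delta)h\,(1-\zeta^1+\zeta^2)-O(h^2)\ge(3/2-\delta)h-O(h^2).$$

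The guarantee bounds the same sum by $G(1+2\varepsilon)(1+2\delta)h+O(h^2)$. Letting $h\to0$ and then $\delta\to0$ gives $G\ge3/(2+4\varepsilon)$, which tends to $3/2$ as $\varepsilon\to0$. $\square$
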